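# A Short Proof of Tight Bounds for Gaussian Mean Estimation under Personalized Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Under *personalized differential privacy* (PDP), different users are protected with different budgets. Dong and Ge determined, up to logarithmic factors, the optimal error for estimating a Gaussian mean under both *bounded* and *unbounded* PDP. We give a short, self-contained proof of their result. One estimator, made of two draws from an exponential mechanism, serves both models. It needs no subsampling, no clipping of the data, and no estimate of the participants' budgets. The only concentration tool is Hoeffding's lemma. The proof also sharpens the result: at constant confidence, the upper and lower bounds agree up to a universal constant.

## 1 Introduction

Suppose that $n$ users hold independent samples from $\mathcal N(\mu,\sigma^2)$, with both parameters unknown, and that we wish to publish an estimate of $\mu$. Differential privacy limits how much any one user can affect the distribution of this estimate. Its personalized form (Jorgensen et al., 2015) gives user $i$ a separate limit $e^{\varepsilon_i}$. There are two models.

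- **Bounded PDP.** The participants and their budgets are known, and each participant's value is protected.
- **Unbounded PDP.** Joining or leaving the dataset is protected, so the list of the participants' budgets is itself confidential.

Dong and Ge (2026) obtained nearly matching bounds in both models. Their bounded estimator combines a new privacy amplification theorem, a private range estimator and a weighted clipped mean. Their unbounded estimator first builds a noisy histogram of the budgets and shrinks the dataset to fit it. A revision of their paper keeps this design, while allowing budgets above $1$ and weakening the sample-size condition. We refer to the January 2026 text as the *original*, and we work in the generality of the revision.

Sort the participants' budgets as $0<\varepsilon_1\le\dots\le\varepsilon_n$, and put

$$
L=\min_{0\le k\le n}\Big(\sum_{i=1}^k\varepsilon_i+\sqrt{n-k}\Big),\qquad
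S=\sum_{i=1}^n\min\{\varepsilon_i,1\},\qquad
\kappa=2+\frac{|\mu|}{\sigma}+|\ln\sigma| .
$$

**Lower bound.** The error is at least of order $\sigma/L$, even if $\sigma$ is known and $\mu$ is confined to a short interval.

**Theorem 1** (Informal, see Theorems 3 and 5). *In either model, every PDP estimator has, for some $\mu$, error at least $\sigma/(\sqrt2L)$ with probability at least $1/4$.*

**Upper bound.** This rate can be attained without any knowledge of $\mu$ or $\sigma$.

**Theorem 2** (Informal, see Theorems 4 and 6). *There is an estimator that is PDP in both models and has the following property. If $S\ge C\ln(\kappa/\beta)$, then with probability at least $1-\beta$ its error is at most*

$$
\frac{C\sigma\ln(1/\beta)}{L}=C\ln(1/\beta)\max_{0\le k\le n}\frac{\sigma}{\sum_{i=1}^k\varepsilon_i+\sqrt{n-k}},
$$

*where $C$ is a universal constant.*

These statements contain the four main results of Dong and Ge (Theorems 1–4 of the original and 1.1–1.4 of the revision). The original's formal statements omit $\mu$ and $\sigma$ from the sample-size condition, although its proofs need them there. Section 4.4 shows that the term $\ln\kappa$ cannot be omitted, and compares the explicit error bounds.

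### 1.1 Related Work

For data in a known interval, Chaudhuri et al. (2025) proved that a noisy mean with weights proportional to $\min\{\varepsilon_i,\tau\}$ is minimax optimal for a suitable cap $\tau$. We use weights of this shape. Our lower bound is their hybrid argument, which Dong and Ge also use, carried out directly for Gaussians.

The exponential mechanism is due to McSherry and Talwar (2007). Smith (2011) used it for quantiles, and Jorgensen et al. (2015) gave a personalized version. Khodak et al. (2023) used a Cauchy base measure to dispense with range assumptions. Finding the magnitude of the data before their median follows Dong and Yi (2023).

Our score comes from the method of mixtures (Robbins, 1970; see also Waudby-Smith and Ramdas, 2024). Outside privacy, Grünwald (2023) studies reciprocals of such statistics, and Wang and Ramdas (2026) estimate parameters by minimizing them. Capping each sample's contribution to a test statistic underlies the private tests of Canonne et al. (2019). Bounding the numerator and denominator of a posterior separately, with the help of a square root, is familiar from Bayesian consistency proofs such as Walker (2004).

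What we add is a penalized mixture over the cap $\tau$ and its analysis in Lemma 4.

## 2 Overview of Techniques

**Mean estimation in bounded PDP.** The mean of a Gaussian is also its median. A candidate $t$ can therefore be judged by the signs of $t-x_i$, which are bounded however large the data are. This removes the need for a clipping range and for any analysis of clipping error.

We combine the signs into a statistic $W(t)$ that measures the evidence against $t$, and sample $t$ with weight $1/W(t)$. The analysis bounds $\mathbb E\,W(t)$ near the median and $\mathbb E[1/W(t)]$ away from it. A preliminary call on the values $|x_i|$ sets the scale of the base measure.

**Mean estimation in unbounded PDP.** The best cap on the weights depends on the whole list of budgets, which is now confidential. We avoid choosing a cap by letting $W$ integrate over all of them. For each cap the integrand is a product with one factor per user, so adding a user is as easy to analyze as changing a value. A penalty inside each factor suppresses caps that are too large, and this is why the integration costs only a constant factor.

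## 3 Preliminaries

### 3.1 Notation

We write $X\lesssim Y$, or $Y\gtrsim X$, if $X\le CY$ for a universal constant $C$. The standard normal distribution function is $\Phi$. Let

$$
a_k=\sum_{i=1}^k\varepsilon_i,\qquad b_k=\sqrt{n-k},\qquad H(z)=\sum_{i=1}^n z\min\{z,\varepsilon_i\}\quad(z\ge0).
$$

Thus $H$ is increasing, $L=\min_k(a_k+b_k)$ and $S=H(1)$.

### 3.2 Personalized Differential Privacy

**Definition 1** (Bounded PDP). A mechanism $\mathcal M$ on $\mathbb R^n$ is $\boldsymbol\varepsilon$-PDP if
$$\Pr(\mathcal M(D)\in E)\le e^{\varepsilon_i}\Pr(\mathcal M(D')\in E)$$
for every measurable $E$, every $i$, and all $D,D'$ that differ only in coordinate $i$.

**Definition 2** (Unbounded PDP). A public function $\mathcal E$ assigns a positive budget to each potential user. A dataset is a finite set of users, each with a real value. A mechanism is $\mathcal E$-PDP if the same inequality holds, with factor $e^{\mathcal E(u)}$, whenever $D'$ arises from $D$ by adding or removing user $u$.

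As in Dong and Ge, accuracy is measured with the participants fixed and their values drawn i.i.d.

### 3.3 Basic Tools

**Lemma 1** (Hoeffding, 1963). *If a random variable $s\in[-1,1]$ has mean $m$, then $\mathbb E\,e^{us}\le e^{um+u^2/2}$ for all $u\in\mathbb R$.*

**Lemma 2.** *For $z\ge0$ and $\theta\ge1$,*

$$
\theta H(z)\le H(\theta z)\le\theta^2H(z),\qquad H(z)\ge zL-\tfrac14,\qquad H(1/L)\le1,\qquad L\le S.
$$

*Proof.* The first claim holds term by term. Since the budgets are sorted,
$$H(z)=\sum_i\min\{z\varepsilon_i,z^2\}=\min_k\,(za_k+z^2b_k^2).$$
The second claim follows from $y^2\ge y-\frac14$. For the third, choose $k$ with $a_k+b_k=L$ and use $(b_k/L)^2\le b_k/L$. For the fourth, $b_k\le b_k^2$ because $b_k^2$ is an integer. ∎

## 4 Mean Estimation Under Bounded PDP

Section 4.1 proves the lower bound. Section 4.2 introduces a private median, and Sections 4.3 and 4.4 apply it to the scale and to the mean.

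### 4.1 Lower Bound

**Theorem 3.** *Let $\mathcal M$ be $\boldsymbol\varepsilon$-PDP, and let $\mu_0\in\mathbb R$, $\sigma>0$ and $0<\Delta\le\sigma/(\sqrt2L)$. There is a $\mu$ with $|\mu-\mu_0|\le2\Delta$ such that*
$$\Pr_{D\sim\mathcal N(\mu,\sigma^2)^n}\big(|\mathcal M(D)-\mu|\ge\Delta\big)\ge\tfrac14 .$$
*If $\Delta\le\sigma/(2L)$, one can take $|\mu-\mu_0|\le\Delta$.*

*Proof.* Let $p\ge p'$ be the probabilities of an output event on two datasets that differ only in coordinate $i$. Adding $p\le e^{\varepsilon_i}p'$ and $1-p'\le e^{\varepsilon_i}(1-p)$ gives $p-p'\le\tanh(\varepsilon_i/2)\le\varepsilon_i/2$. We use only the weaker bound

$$|p-p'|\le\varepsilon_i.\tag{1}$$

Let $Q_\mu$ be the law of the output when the mean is $\mu$, and let $|\mu-\mu'|=2\Delta$. The total variation distance between $\mathcal N(\mu,\sigma^2)^j$ and $\mathcal N(\mu',\sigma^2)^j$ is
$$2\Phi(\sqrt j\,\Delta/\sigma)-1\le\eta\sqrt j,\qquad\text{where }\eta=\sqrt{2/\pi}\,\Delta/\sigma.$$
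Move the means of the first $k$ coordinates from $\mu$ to $\mu'$ one at a time, and then move the others together. By (1), step $i\le k$ changes the probability of an output event by at most $\eta\varepsilon_i$. The last step changes it by at most $\eta b_k$. Minimizing over $k$ gives

$$|Q_\mu(E)-Q_{\mu'}(E)|\le\eta L\quad\text{for every }E.\tag{2}$$

Put $E_\mu=(\mu-\Delta,\mu+\Delta)$, and suppose that $Q_\mu(E_\mu)>3/4$ for every $\mu$ in the stated range.

For the first claim, the intervals $E_{\mu_0}$ and $E_{\mu_0\pm2\Delta}$ are disjoint. Hence $Q_{\mu_0}(E_\mu)<1/8$ for one of $\mu=\mu_0\pm2\Delta$. Then (2) gives $5/8<\eta L\le1/\sqrt\pi$, which is false.

For the second claim, $Q_{\mu_0-\Delta}(E_{\mu_0+\Delta})<1/4$. Then (2) gives $1/2<\eta L\le1/\sqrt{2\pi}$, which is also false. ∎

### 4.2 The Mixture Median: One Primitive for Both Models

Let $s_i(t)=1$ if $x_i\le t$, and $s_i(t)=-1$ otherwise. Let $w_i(\lambda)=\operatorname{sign}(\lambda)\min\{|\lambda|,\varepsilon_i\}$.

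> **Algorithm 1: Median$(D,\nu)$**
>
> **Input:** values $x_i$ with budgets $\varepsilon_i$, and a probability measure $\nu$ on $\mathbb R$.
>
> 1. Define
> $$G(t,\lambda)=\exp\Big(\frac18\sum_i w_i(\lambda)\big(s_i(t)-\lambda\big)\Big),\qquad W(t)=\int_{-1}^1G(t,\lambda)\,d\lambda .$$
> 2. Return a draw $T$ from the distribution proportional to $\nu(dt)/W(t)$.

The function $W$ is positive and takes finitely many values, so this distribution is well defined.

**Lemma 3** (Privacy). *Changing $x_i$ changes the $\nu$-density of $T$ by a factor of at most $e^{\varepsilon_i/2}$ at every point.*

*Proof.* The exponent of $G$ changes by at most $2\varepsilon_i/8$. So $1/W(t)$ and the normalizing constant each change by a factor of at most $e^{\varepsilon_i/4}$. ∎

**Lemma 4** (Accuracy). *Let the $x_i$ be i.i.d. from any distribution. Put*
$$m(t)=2\Pr(x_1\le t)-1,\qquad I=\{t:|m(t)|\le1/(2L)\}.$$
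*If $\nu(I)>0$, then for every Borel set $B$ disjoint from $I$,*
$$\Pr(T\in B)^2\le\frac{400}{\nu(I)}\int_Be^{-H(|m(t)|)/160}\,\nu(dt).$$

*Proof.* Fix $t$, and write $m=m(t)=\mathbb E\,s_i(t)$. The function $A(\lambda)=\sum_iw_i(\lambda)$ is odd and nondecreasing, and
$$\sum_iw_i(\lambda)^2\le\lambda A(\lambda)=H(|\lambda|).$$
Independence and Lemma 1 give, for either sign,

$$\ln\mathbb E\big[G(t,\lambda)^{\pm1}\big]\le\pm\frac{mA(\lambda)-H(|\lambda|)}8+\frac{H(|\lambda|)}{128}.\tag{3}$$

*Points in $I$.* Let $t\in I$ and $z=\max\{|\lambda|,1/L\}$. Then
$$2mA(\lambda)\le zA(z)=H(z)\le H(|\lambda|)+1.$$
By (3) and Lemma 2,
$$\ln\mathbb E\,G(t,\lambda)\le\frac1{16}-\frac{H(|\lambda|)}{20}\le\frac3{40}-\frac{|\lambda|L}{20}.$$
Integrating over $\lambda$ yields

$$\mathbb E\,W(t)\le50/L.\tag{4}$$

*Points outside $I$.* Let $t\notin I$, and let $J$ be the interval between $m/4$ and $m/2$. Its length satisfies $|J|>1/(8L)$. For $\lambda\in J$ we have $mA(\lambda)\ge2H(|\lambda|)$, so (3) and Lemma 2 give
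$$\ln\mathbb E\big[G(t,\lambda)^{-1}\big]\le-\frac{H(|\lambda|)}{10}\le-\frac{H(|m|)}{160}.$$
By Cauchy–Schwarz, $1/W(t)\le\big(\int_JG\,d\lambda\big)^{-1}\le|J|^{-2}\int_JG^{-1}\,d\lambda$. Therefore

$$\mathbb E[1/W(t)]\le8L\,e^{-H(|m|)/160}.\tag{5}$$

*Combining the two bounds.* Let $U=\int_BW^{-1}\,d\nu$ and $V=\int_IW\,d\nu$. By Cauchy–Schwarz, the normalizing constant $\int W^{-1}\,d\nu$ is at least $\nu(I)^2/V$. A probability is at most its own square root, so
$$\Pr(T\in B\mid D)\le\sqrt{UV}/\nu(I).$$
Taking expectations and using Cauchy–Schwarz again gives $\Pr(T\in B)^2\le\mathbb EU\cdot\mathbb EV/\nu(I)^2$. Now insert (4) and (5). The factors of $L$ cancel. ∎

### 4.3 PDP Scale Estimation

From now on $D\sim\mathcal N(\mu,\sigma^2)^n$ and $\rho=|\mu|+\sigma$. The accuracy analysis assumes

$$S\ge10^4\ln\kappa.\tag{6}$$

In particular $H(1)>1\ge H(1/L)$, so $L>1$. We may therefore apply Lemma 4 to $B=\{t:|m(t)|\ge1/2\}$, on which $H(|m(t)|)\ge S/4$. For any call of Algorithm 1 on i.i.d. data, this gives

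$$
\nu(I)\gtrsim\frac1{S\kappa^3}\quad\Longrightarrow\quad
\Pr\big(|m(T)|\ge\tfrac12\big)\lesssim\big(S\kappa^3e^{-S/640}\big)^{1/2}\lesssim e^{-S/2560}.\tag{7}
$$

Let $|D|$ be the dataset with values $|x_i|$. Let $\nu_{\log}$ be the log-Cauchy law, with density $1/\big(\pi r(1+\ln^2r)\big)$ for $r>0$.

**Lemma 5.** *Under (6), the output $R=\mathrm{Median}(|D|,\nu_{\log})$ satisfies*
$$\Pr\big(R\notin[\rho/8,2\rho]\big)\lesssim e^{-S/2560}.$$

*Proof.* Here $m(r)=2\Pr(|x_1|\le r)-1$. Since $\mathbb Ex_1^2\le\rho^2$, Markov's inequality gives $m(2\rho)\ge1/2$. We also have $m(\rho/8)\le-1/2$, by the following two cases.

- If $|\mu|\le\sigma$, then $[-\rho/8,\rho/8]$ has length at most $\sigma/2$. The density of $x_1$ is at most $0.4/\sigma$, so this interval has probability at most $1/5$.
- If $|\mu|>\sigma$, the interval lies at distance at least $3\sigma/4$ from $\mu$. Its probability is at most $\Phi(-3/4)<1/4$.

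The function $m$ is nondecreasing and $(2/\sigma)$-Lipschitz. Hence $|m|\ge1/2$ outside $[\rho/8,2\rho]$, and $I$ is a subinterval of $[\rho/8,2\rho]$ of length at least $\sigma/(2L)$. Since $\rho/\sigma\le\kappa$, $|\ln\rho|\le\kappa$ and $L\le S$,
$$\nu_{\log}(I)\gtrsim\frac{\sigma}{L\rho(1+\ln^2\rho)}\gtrsim\frac1{S\kappa^3}.$$
Now apply (7). ∎

### 4.4 PDP Mean Estimation

For $r>0$, let $\nu_r$ be the Cauchy law with density $r/\big(\pi(r^2+t^2)\big)$.

> **Algorithm 2: Mean$(D)$**
>
> 1. $R\leftarrow\mathrm{Median}(|D|,\nu_{\log})$.
> 2. Return $\hat\mu\leftarrow\mathrm{Median}(D,\nu_R)$.

**Theorem 4.** *Algorithm 2 is $\boldsymbol\varepsilon$-PDP for every $\boldsymbol\varepsilon\in(0,\infty)^n$. If $D\sim\mathcal N(\mu,\sigma^2)^n$ and (6) holds, then*

$$\Pr\big(|\hat\mu-\mu|>\delta\sigma\big)\lesssim e^{-H(\delta)/2560}\qquad\text{for all }0<\delta\le1.\tag{8}$$

*Consequently, there is a universal constant $C$ such that, if $0<\beta\le1/2$ and $S\ge C\ln(\kappa/\beta)$, then with probability at least $1-\beta$,*
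$$|\hat\mu-\mu|\le\frac{C\sigma\ln(1/\beta)}L .$$

*Proof.* The joint density of $(R,\hat\mu)$ is a product of two densities, each covered by Lemma 3. This proves privacy.

For (8) we may assume $H(\delta)>1$, since otherwise the bound is trivial. Lemma 2 then gives $\delta>1/L$ and $\delta L\le2H(\delta)$.

*Removing the dependence on $R$.* The density ratio $d\nu_R/d\nu_\rho$ lies between $R/\rho$ and $\rho/R$. For $R\in[\rho/8,2\rho]$ it therefore lies in $[1/8,8]$. For each fixed dataset and each such $R$, replacing $\nu_R$ by $\nu_\rho$ changes every output probability by a factor of at most $64$. With $T=\mathrm{Median}(D,\nu_\rho)$, we obtain
$$\Pr\big(|\hat\mu-\mu|>\delta\sigma\big)\le\Pr\big(R\notin[\rho/8,2\rho]\big)+64\Pr\big(|T-\mu|>\delta\sigma\big).$$
Lemma 5 bounds the first term as required, because $H(\delta)\le S$. The base measure in the second term is deterministic, so Lemma 4 applies to it.

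*Errors above $\sigma$.* Write $t=\mu+z\sigma$. Then $m(t)=2\Phi(z)-1$, so
$$\tfrac12\min\{|z|,1\}\le|m(t)|\le|z|.$$
For $|z|\le1$ we have $|t|\le\rho$, so the density of $\nu_\rho$ lies between $1/(2\pi\rho)$ and $1/(\pi\rho)$. Since $I$ contains all $t$ with $|z|\le1/(2L)$,
$$\nu_\rho(I)\ge\frac{\sigma}{2\pi\rho L}\gtrsim\frac1{S\kappa}.$$
By (7), $\Pr(|T-\mu|>\sigma)\lesssim e^{-S/2560}\le e^{-H(\delta)/2560}$.

*Errors between $\delta\sigma$ and $\sigma$.* On $B=\{t:\delta<|z|\le1\}$ we have $|m(t)|\ge|z|/2>1/(2L)$, so $B$ is disjoint from $I$. By Lemma 2,
$$H(|m(t)|)\ge\frac{H(|z|)}4\ge\frac{|z|H(\delta)}{4\delta}\qquad(t\in B).$$
Lemma 4 and the two density bounds give
$$
\Pr(T\in B)^2\lesssim L\int_\delta^\infty e^{-zH(\delta)/(640\delta)}\,dz
=\frac{640\,\delta L}{H(\delta)}\,e^{-H(\delta)/640}\lesssim e^{-H(\delta)/640}.
$$
This proves (8).

Finally, take $\delta=\min\{1,C\ln(1/\beta)/L\}$. Then $H(\delta)\ge C\ln(1/\beta)-\frac14$, by the assumption on $S$ if $\delta=1$ and by Lemma 2 otherwise. For large enough $C$, condition (6) holds and (8) bounds the failure probability by $\beta$. ∎

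**Comparison with the explicit bounds of Dong and Ge.** Their original upper bounds assume budgets at most $1$. In that case $S\ge n\varepsilon_1$, so $n\ge C\varepsilon_1^{-1}\ln(\kappa/\beta)$ is enough for Theorem 4. Leaving out $k=0$, as the original does, changes $L$ by a factor of at most $\sqrt2$.

The error bound in their Theorem 11 contains the term
$$\frac{\sigma\sqrt{\|v\|_2^2+8}}{\|v\|_1}\,\log(1/\beta),$$
multiplied by a further logarithm, for a particular vector $v$ with $0\le v_i\le\varepsilon_i$. For every such $v$ and every $k$,
$$\|v\|_1\le a_k+b_k\|v\|_2\le(a_k+b_k)\sqrt{\|v\|_2^2+8}.$$
That term is thus at least $\sigma\log(1/\beta)/L$, and Theorem 4 implies their bound.

Their lower-bound thresholds are $\sigma/\big(\sqrt2(a_k+2b_k)\big)$ in Theorems 9 and 12 of the original, and $\sigma/(4a_k+2b_k)$ in Theorem 3.2 of the revision. These are at most $\sigma/(\sqrt2L)$ and $\sigma/(2L)$ respectively, so Theorems 3 and 5 recover their constants too.

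**The term $\ln\kappa$ is necessary.** This is a standard packing argument (Hardt and Talwar, 2010). Let all budgets be at most $1$, and let $Q$ be the output law of a PDP mechanism on the all-zero dataset. In the unbounded model, use the empty dataset instead. The output law on any values of the $n$ users is at most $e^SQ$. So if $N$ Gaussians have disjoint intervals $[\mu-K\sigma,\mu+K\sigma]$, and under each of them the mechanism hits the corresponding interval with probability at least $1/2$, then $N\le2e^S$.

For any fixed $K>0$, the families $\mathcal N(3Kj,1)$ and $\mathcal N(2K4^j,16^j)$, with $1\le j\le N$, each have disjoint intervals and $\kappa=O_K(N)$. In the first only $|\mu|/\sigma$ grows, and in the second only $|\ln\sigma|$ grows. Hence no sample-size condition independent of $(\mu,\sigma)$ can suffice, and both parts of $\kappa$ are needed in the worst case.

## 5 Mean Estimation Under Unbounded PDP

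In this section $L$, $S$ and $H$ are computed from the budgets of the users actually present. Algorithm 2 does not use these quantities; they appear only in its analysis.

### 5.1 Privacy-Specific Lower Bound

**Theorem 5.** *For every nonempty finite set of participants, the conclusions of Theorem 3 hold for every $\mathcal E$-PDP mechanism.*

*Proof.* To change the value of user $i$, remove that user and add them back with the new value. By the calculation preceding (1), each operation changes the probability of an output event by at most $\varepsilon_i/2$. So (1) holds, and the proof of Theorem 3 uses nothing else about privacy. ∎

### 5.2 Upper Bound

**Theorem 6.** *Run Algorithm 2 with budget $\mathcal E(u)$ for each participant $u$. It is $\mathcal E$-PDP, and for every nonempty finite set of participants it has the accuracy guarantees of Theorem 4.*

*Proof.* Adding or removing $u$ adds or removes the single term $\frac18w_u(\lambda)(s_u(t)-\lambda)$ in the exponent of $G$, where an empty sum is $0$. Since $|\lambda|\le1$, this term has absolute value at most $\mathcal E(u)/4$. As in Lemma 3, the density of each of the two draws changes by a factor of at most $e^{\mathcal E(u)/2}$. This proves privacy. For fixed participants the algorithm is the one analyzed in Theorem 4. ∎
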